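\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\bu}{\mathbf u}
\allowdisplaybreaks

\begin{document}
\title{On the Convergence Rate of Stochastic Gradient Descent with Momentum, Uniformly in the Hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) with learning rate $s$, momentum coefficient $\alpha$ and Gaussian gradient noise on a non-convex Morse function. Shi analyzed a stochastic differential equation that approximates this algorithm, transferred the result to the iterates over a finite horizon, and asked for a bound valid at every iteration. We prove such a bound, with the exact rate, uniformly over all $\alpha\in[0,1)$ for which $s/(1-\alpha)$ is small. The rate satisfies an Eyring--Kramers formula whenever $1-\alpha\gg s^{3/4}$, with no genericity assumption on the wells, and the exponent $3/4$ is optimal. For larger momentum we give a lower bound on the rate whose order is attained in every dimension. It follows that momentum does not improve the leading-order rate once the final gap is held fixed.

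\medskip\noindent{\bf Keywords:} nonconvex optimization, SGD with momentum, metastability, Eyring--Kramers formula, time reversal, hypocoercivity
\end{abstract}

\section{Introduction}

Most implementations of SGD carry a momentum term and therefore have two hyperparameters, a learning rate $s>0$ and a momentum coefficient $\alpha\in[0,1)$. For an objective $f:\mathbb R^d\to\mathbb R$ with minimum $f^\star$, the iteration is
\begin{equation}\label{sgdm}
x_{k+1}=x_k-s\nabla f(x_k)+s\xi_k+\alpha(x_k-x_{k-1}),\qquad k\ge0 .
\end{equation}
We take the $\xi_k$ to be independent standard Gaussian vectors. This is the noise model behind \cite{SSJ,Shi}.

Shi \cite{Shi} replaced \eqref{sgdm} by a kinetic Langevin equation, the hp-dependent SDE. Theorems 1 and 2 of that paper bound its excess risk by $O(\beta)+De^{-\lambda_{s,\alpha}t}$ and give an expression for the rate, with
\begin{equation}\label{shi}
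\beta=\frac{s(1+\alpha)}{2(1-\alpha)},\qquad
\lambda_{s,\alpha}\asymp\min\Big\{1,\frac{\sqrt s}{1-\alpha}\Big\}\,e^{-2H_f/\beta}.
\end{equation}
Here $H_f$ is the largest barrier of $f$. For the iterates themselves, \cite[Theorem 3]{Shi} covers $k\le T/s$, with a constant that depends on $T$. Since $\lambda_{s,\alpha}$ is exponentially small, no decay is visible in this range. The conclusion of \cite{Shi} asks whether, for all $k$,
\begin{equation}\label{question}
\EE f(x_k)-f^\star\le O\big(\beta+(1-\lambda_{s,\alpha}\beta)^k\big).
\end{equation}
This leads to the following question.
\begin{center}
\fbox{\parbox{0.85\textwidth}{\bf At what rate does the algorithm itself converge, and how does the rate depend on $s$ and $\alpha$ when both vary?}}
\end{center}
We prove a bound for all $k$ and identify its rate per iteration $\Lambda_{s,\alpha}$. There are three regimes.
\begin{center}
\begin{tabular}{|c|c|c|}
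\hline
range of $1-\alpha$ & order of $\Lambda_{s,\alpha}\,e^{2(1-\alpha)H_f/s}$ & what is proved\\
\hline
$1-\alpha\gtrsim s^{1/2}$ & $s/(1-\alpha)$ & exact constant\\
$s^{3/4}\ll1-\alpha\lesssim s^{1/2}$ & $\sqrt s$ & exact constant\\
$s\ll1-\alpha\lesssim s^{3/4}$ & $(1-\alpha)^2/s$ & lower bound, two-sided if $d=1$\\
\hline
\end{tabular}
\end{center}
In particular \eqref{question} holds for every fixed $\alpha$ as $s\to0$, and the true rate is then exponentially larger than $\lambda_{s,\alpha}\beta$. On the other hand, \eqref{question} fails when $1-\alpha\ll\sqrt s$.

\subsection{An intuitive analysis}

This subsection is not used in the proofs. With time step $\sqrt s$, the recursion \eqref{sgdm} is a central difference scheme for
\[
\tfrac{1+\alpha}2\,\ddot X+\tfrac{1-\alpha}{\sqrt s}\,\dot X+\nabla f(X)=s^{1/4}\dot W .
\]
The equilibrium of this equation is proportional to $e^{-f/\e}$ with $\e=s/(2(1-\alpha))$. The hp-dependent SDE drops a factor $2/(1+\alpha)$, which explains the different exponent in \eqref{shi}. The three regimes are those of Kramers \cite{Kr}: the friction $(1-\alpha)/\sqrt s$ is above $1$, between $\e$ and $1$, or below $\e$.

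There are two obstacles to a proof. The discretization error is polynomial in $\e$ while the rate is exponentially small, so the rate cannot be inherited from the SDE by additive perturbation. Also, the invariant law of \eqref{sgdm} is unknown. We work directly with the chain, using an exact identity that expresses its time reversal as the same chain with a multiplicative weight. The weight stays close to one for as long as it takes to settle in a well.

\subsection{Related work}

For kinetic Langevin equations at fixed friction, sharp asymptotics of the small eigenvalues are due to H\'erau, Hitrik and Sj\"ostrand \cite{HHS}, with extensions in \cite{BLM,Del}. Mean transition times are computed in \cite{LRS}. A joint limit of high friction and low temperature is studied in \cite{NSW}. Nectoux \cite{Nec} treats elliptic diffusions in a double well without an explicit invariant law. All of these results are in continuous time.

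In discrete time, Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} find the global convergence time of SGD without momentum, on the logarithmic scale and for general noise. Ozgul et al.\ \cite{Oz} analyze learning rate decay under an assumed spectral comparison between SGD and its diffusion. Unadjusted kinetic schemes for non-convex potentials are analyzed in \cite{CDMS,SW}. The time-uniform bound of \cite{CDMS} has a bias term proportional to the log-Sobolev constant, which is exponentially large here. Sharp eigenvalues of reversible semiclassical random walks are found in \cite{BHM}, and \cite{Ber} reduces metastable chains to finite ones. That momentum mainly rescales a small learning rate is known on polynomial time scales \cite{WMWLL}. Corollary~\ref{noacc} concerns the exponential time scale of global convergence.

Several of our tools are borrowed. The recursion \eqref{sgdm} has the form of the Langevin integrator of \cite{BBK}, and the weight in our reversal identity is the ``shadow work'' of \cite{SCC}. Lyapunov functions with a mixed term are standard for kinetic equations \cite{Vil}. Our gradient estimate is a discrete analogue of \cite{GW}, and our coercivity estimate uses the device of \cite{MS} at saddles. Linearizing the exit from a saddle goes back to \cite{Kif}. The computation of the rate is a version of the reactive flux method \cite{Ch}.

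\subsection{Organization}

Section~\ref{s:prelim} fixes the assumptions and Section~\ref{s:main} states the results. Section~\ref{s:lin} proves linear convergence. Section~\ref{s:rate} computes the rate for $1-\alpha\gg s^{3/4}$, and Section~\ref{s:high} treats larger momentum. Section~\ref{s:concl} lists what remains open. The appendices contain the longer calculations.

\section{Preliminaries}\label{s:prelim}

We make the assumptions of \cite[Theorem 3(b)]{Shi} on $f\in C^\infty(\mathbb R^d)$:
\begin{itemize}
\item $f$ is confining: $f\to\infty$ at infinity and $e^{-tf}$ is integrable for all $t>0$.
\item $\|\nabla^2f\|\le L$, and $|\nabla f|\to\infty$ at infinity. Given the first condition, the second is equivalent to the Villani conditions.
\item $f$ is a Morse function with local minima $x_1^\bullet,\dots,x_n^\bullet$, where $n\ge2$.
\end{itemize}
We normalize $f^\star=0$, so that $|\nabla f|^2\le2Lf$, and write $f_i=f(x_i^\bullet)$.

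\paragraph{Parameters.} Put
\[
a=1-\alpha,\quad h=\sqrt s,\quad \e=\frac s{2a},\quad r=\min\{a,\e\},\quad\nu=\min\{h,\e\},\quad N=2\Big\lceil\frac{\e^{-5/4}}a\Big\rceil .
\]
Then $s\le2r$, $r\le\nu$, $r\asymp\nu^2/\e$ and $\e^{-1/4}\le rN\le4\e^{-5/4}$. The condition $a\gg s^{3/4}$ is the same as $a\gg\e^3$.

Positive constants $c,C$ never depend on $s$, $\alpha$ or $k$. Asymptotic notation refers to $\e\to0$, uniformly in $\alpha$. We prove uniform statements along an arbitrary sequence of hyperparameters with $\e\to0$, passing to subsequences freely. Thus we may assume that either $a/\e^3\to\infty$ or $a=O(\e^3)$. ``With high probability'' means with probability $1-o(1)$. A quantity is \emph{negligible} if it is $o(e^{-C/\e})$ for every $C$.

Let $v_k=(x_k-x_{k-1})/h$. Then $Z_k=(x_k,v_k)$ is a Markov chain, whose kernel we call $P$. One step from $z=(x,v)$ to $z'=(x',v')$ is
\begin{equation}\label{step}
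v'=\alpha v-h(\nabla f(x)-\xi),\qquad x'=x+hv'.
\end{equation}
For fixed $\xi$ and $\alpha>0$ this is a diffeomorphism with Jacobian $\alpha^d$. We write $z_i=(x_i^\bullet,0)$ and $\Gamma(z)=|\nabla f(x)|^2+|v|^2$.

\paragraph{Basics of Morse theory.} We use the standard description of sublevel sets; see \cite{HHS}. Two components of $\{f<\sigma\}$ can touch only at an index-one saddle, which is then called \emph{separating}. A \emph{valley} of level $\sigma$ is a component $A$ of $\{f<\sigma\}$ with a separating saddle on its boundary. These saddles are its \emph{gates}, and $\sigma-\min_Af$ is its \emph{depth}. A \emph{cluster} is a maximal family of valleys of one level linked through gates. Their closures form a component of $\{f\le\sigma\}$.

In each cluster choose a valley of maximal depth and call it the \emph{root}. Let $\mathcal A$ be the set of all valleys that are not roots. As $\sigma$ increases, $n$ components are born and merge into one, so $|\mathcal A|=n-1$.

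Let $\sigma_{ij}$ be the least $\sigma$ for which $x_i^\bullet$ and $x_j^\bullet$ lie in one component of $\{f\le\sigma\}$. The barrier of $f$ is
\[
H_f=\max_{i\ne j}\big(\sigma_{ij}-\max\{f_i,f_j\}\big).
\]
Equivalently, $H_f$ is the largest depth in $\mathcal A$. If $A\in\mathcal A$ has depth $H_f$, then its cluster contains every global minimum. To see this, apply the definition to a lowest point of $A$ and a global minimum.

\section{Main Results}\label{s:main}

\subsection{Linear convergence}

\begin{mainthm}\label{T1}
There are $\e_0,c,C>0$, depending only on $f$, such that the following holds for all $\alpha\in[0,1)$ and $s>0$ with $\e\le\e_0$. The chain has a unique invariant law $\mu$, and there is a rate $\Lambda=\Lambda_{s,\alpha}>0$ with these properties.

(a) For all initial points and all $k\ge0$,
\begin{equation}\label{main}
\EE f(x_k)-f^\star\le\Big(\frac d4+o(1)\Big)\frac s{1-\alpha}
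+Ce^{2(f(x_0)-f^\star)+|x_0-x_{-1}|^2/s}\,(1+\Lambda k)^{n-2}e^{-\Lambda k}.
\end{equation}
The first term equals the final gap $\mu(f)-f^\star$. The second bounds $|\EE g(Z_k)-\mu(g)|$ for every $|g|\le1+f$.

(b) For all $k$, $\max_i\|P^k(z_i,\cdot)-\mu\|_{TV}\ge ce^{-\Lambda k}$. If the global minimum is unique, then for some $i$ we have $\EE_{z_i}f(x_k)-f^\star\ge ce^{-\Lambda k}-o(1)$, uniformly in $k$.
\end{mainthm}

Thus $\Lambda$ is the exact exponential rate of convergence of the algorithm in total variation.

\subsection{The rate of linear convergence}

Let $x^\circ$ be a separating saddle, and let $-\kappa$ be the negative eigenvalue of $\nabla^2f(x^\circ)$. Choose a minimum in each of the two adjacent valleys, with indices $i(x^\circ)$ and $j(x^\circ)$. Define
\[
\mathsf m_i=\frac{e^{-f_i/\e}}{\sqrt{\det\nabla^2f(x_i^\bullet)}},\qquad
\mathsf c(x^\circ)=\frac{s\kappa}{\pi\big(a+\sqrt{a^2+4s\kappa}\big)}\cdot\frac{e^{-f(x^\circ)/\e}}{\sqrt{|\det\nabla^2f(x^\circ)|}}.
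\]
Let $\Lambda^*$ be the spectral gap of the resulting weighted graph on $n$ vertices:
\[
\Lambda^*=\min\Big\{\sum_{x^\circ}\mathsf c(x^\circ)(u_{i(x^\circ)}-u_{j(x^\circ)})^2:\ \sum_i\mathsf m_iu_i=0,\ \sum_i\mathsf m_iu_i^2=1\Big\}.
\]

\begin{mainthm}\label{T2}
(a) For all hyperparameters in Theorem~\ref{T1},
\[
c\min\Big\{\e,\sqrt s,\frac{1-\alpha}\e\Big\}\le\Lambda_{s,\alpha}\,e^{2(1-\alpha)H_f/s}\le C\min\Big\{\e,\sqrt s,\frac{1-\alpha}{\e^d}\Big\}.
\]
(b) As $s^{3/4}/(1-\alpha)\to0$, we have $\Lambda_{s,\alpha}=(1+o(1))\Lambda^*$.

In particular, suppose that only one $A\in\mathcal A$ has depth $H_f$, that its cluster has a single gate $x^\circ$, and that its lowest point $x^\bullet$ is unique and not a global minimum. Then, in the same limit,
\begin{equation}\label{EK}
\Lambda_{s,\alpha}=\frac{(1+o(1))\,s\kappa}{\pi\big(1-\alpha+\sqrt{(1-\alpha)^2+4s\kappa}\big)}
\sqrt{\frac{\det\nabla^2f(x^\bullet)}{|\det\nabla^2f(x^\circ)|}}\;e^{-2(1-\alpha)H_f/s}.
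\end{equation}
\end{mainthm}

For $d=1$ the two sides of (a) agree. Adding decoupled quadratic coordinates cannot increase $\Lambda$, so the lower bound is attained up to a constant in every dimension. For these objectives the asymptotics in (b) fail when $1-\alpha\ll s^{3/4}$.

\subsection{Comparison with SGD and with the hp-dependent SDE}

By Theorem~\ref{T1}, SGD without momentum at learning rate $s/(1-\alpha)$ has the same final gap as \eqref{sgdm}, to leading order.

\begin{coro}\label{noacc}
Uniformly in $\alpha$, we have $\Lambda_{s,\alpha}/\Lambda_{s/(1-\alpha),0}\le1+o(1)$. The ratio tends to $1$ if $(1-\alpha)/\sqrt s\to\infty$, and to $0$ if $(1-\alpha)/\sqrt s\to0$.
\end{coro}
\begin{proof}
If $a/h\to0$, the ratio is $O(h/\e)=O(a/h)$ by Theorem~\ref{T2}(a). If $a/h$ is bounded below, part (b) applies. At fixed $\e$, momentum multiplies each $\mathsf c(x^\circ)$ by $(2+o(1))/(1+\sqrt{1+4s\kappa/a^2})$.
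\end{proof}

\begin{coro}
Let $\lambda_{s,\alpha}$ be as in \eqref{shi}, and read \eqref{question} with a constant independent of the hyperparameters, for bounded initial states $Z_0$. Then \eqref{question} holds if $(1-\alpha)/\sqrt s\to\infty$. It fails if $(1-\alpha)/\sqrt s\to0$ and the global minimum is unique.
\end{coro}
\begin{proof}
We have $\beta\asymp\e$ and $2/\beta=1/\e+2a^2/((1+\alpha)s)$. In the first case $\lambda_{s,\alpha}\beta=o(\Lambda)$, and \eqref{main} applies. In the second case $\Lambda=o(\lambda_{s,\alpha}\beta)$, and we take $k=\lceil1/\Lambda\rceil$ in Theorem~\ref{T1}(b).
\end{proof}

\section{Proof of the Linear Convergence}\label{s:lin}

We show that $P^N$ and its time reversal are both close to one operator of rank $n$. The lemmas before Proposition~\ref{equil} do not use $n\ge2$.

\subsection{Time reversal}

The map $R(x,v)=(x-hv,-v)$ exchanges two consecutive iterates. It is an involution and preserves Lebesgue measure. Define
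\begin{gather*}
\cH(z)=f(x)-\frac h2\nabla f(x)\cdot v+\frac{1+\alpha}4|v|^2,\qquad\gamma(dz)=e^{-\cH(z)/\e}dz,\qquad\omega=\frac{\cH-\cH\circ R}\e,\\
Qg=e^{-\omega}Pg,\qquad\langle\phi,g\rangle=\int\phi(Rz)g(z)\,\gamma(dz).
\end{gather*}
The measure $\gamma$ is not normalized, and neither is the path measure $\PP_\gamma$. Its total mass is bounded.

\begin{lem}\label{rev}
For $k\ge1$ and nonnegative $F,\phi,g$,
\begin{equation}\label{path}
\EE_\gamma F(RZ_k,\dots,RZ_0)=\EE_\gamma\Big[F(Z_0,\dots,Z_k)e^{-\sum_{0<j<k}\omega(Z_j)}\Big],\qquad\langle Q\phi,g\rangle=\langle\phi,Pg\rangle .
\end{equation}
Moreover $|\omega|\le La|v|^2$ everywhere, $|\omega|\le Cha|v|^2$ on bounded sets, and $\omega=0$ if $f$ is quadratic.
\end{lem}
\begin{proof}
In the variables $(x,v,v')$, the density of $\gamma(dz)P(z,dz')$ is proportional to
\[
\exp\Big(-\frac{4af+s|\nabla f|^2+|v|^2+|v'|^2-2\alpha v\cdot v'+2h\nabla f\cdot(v'-v)}{2s}\Big),
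\]
with $f$ and $\nabla f$ evaluated at $x$. It is invariant under $(x,v,v')\mapsto(x,-v',-v)$, which is the map $(z,z')\mapsto(Rz',Rz)$. The density of a path is a product of $k$ such factors and of $e^{\cH(Z_j)/\e}$ for $0<j<k$. This gives the first identity. The second follows from the case $k=1$ and the substitution $z\mapsto Rz$.

Finally, $\e\omega=f(x)-f(x-hv)-\frac h2(\nabla f(x)+\nabla f(x-hv))\cdot v$ is the error of the trapezoidal rule. It is at most $Ls|v|^2/2$, and it is $O(h^3|v|^3)$ on bounded sets.
\end{proof}

\subsection{Lyapunov functions}

Fix $K\ge48L$, depending only on $f$ and large enough for the proof of Lemma~\ref{flux}. Let $\theta_*=K\e/(a+K\e)$. For $\theta\in[\theta_*,1]$ put
\begin{gather*}
p=\frac{\alpha h(1-\theta)}a,\qquad q=h(h+p)=2\e(1-\alpha\theta),\\
E_\theta=f+p\,\nabla f\cdot v+\frac\theta2|v|^2,\qquad D_\theta=q|\nabla f|^2+\theta a|v|^2 .
\end{gather*}

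\begin{lem}\label{lyap}
We have $p^2\le2\theta/K$. There is $\mathsf b(z)$ with $|\mathsf b|^2\le4\e D_\theta$ such that
\begin{align}
E_\theta(z')&\le E_\theta(z)-\tfrac14D_\theta(z)+\mathsf b(z)\cdot\xi+\theta s|\xi|^2,\label{drift}\\
Pe^{tE_\theta}&\le e^{t(E_\theta-D_\theta/8+2d\theta s)}\qquad\text{for }0\le t\le1/(32\e).\label{expdrift}
\end{align}
\end{lem}

The proof is in Appendix~\ref{A1}. The bound on $p$ gives $|p\nabla f\cdot v|\le f/12+\theta|v|^2/4$. We use two values of $\theta$, and we set $t_0=1/(64\e)$.

\paragraph{The weight.} Let $V$ and $D_V$ correspond to $\theta=(1+\theta_*)/2$. Then
\[
\tfrac18(f+|v|^2)\le V\le\tfrac{13}{12}f+\tfrac34|v|^2,\qquad\max\{V,V\circ R\}\le4\cH,\qquad D_V\ge cr\Gamma,\qquad|\omega|\le2LD_V .
\]
Fix a ball $\cK_0$ with all $z_i$ in its interior. Fix $B$ so large that $D_V/16\ge2ds+r$ on $\{V>B-1\}$, that all critical values of $f$ are below $B/4-2$, and that $\cK:=\{\cH\le B/4\}$ contains $\cK_0$. Put $W_0=e^{t_0(V-B)}$ and $W=1+W_0$. Then
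\begin{equation}\label{WH}
\max\{W,W\circ R\}\le2e^{(\cH-B/4)_+/(16\e)} .
\end{equation}
Let $\mathcal X$ be the space of measurable complex functions with $\|g\|=\sup|g|/W<\infty$. Operator norms refer to $\mathcal X$. By \eqref{WH}, the pairing $\langle\cdot,\cdot\rangle$ is bounded on $\mathcal X\times\mathcal X$.

\begin{lem}\label{weight}
We have $PW_0\le(1-r)W_0+re^{-t_0/3}$, and hence $\|P^k\|\le2$ for all $k$. The operator $Q$ is bounded, and
\[
\max_{k\le2N}\|Q^k1-1\|\to0,\qquad\max_{N\le k\le2N}\|Q^k-P^k\|\to0 .
\]
\end{lem}
The proof is in Appendix~\ref{A2}.

\paragraph{The energy.} From now on $\theta=\theta_*$, and $p,q,E,D$ refer to this value. Put $y=x+pv$. Then $q\asymp r$, $\theta s\le Cr\e$, $\theta h\le C\nu$, $D\ge cr\Gamma$, and
\begin{equation}\label{y}
E\ge f(y)+\frac\theta4|v|^2,\qquad y'-y=\theta\alpha hv-q(\nabla f(x)-\xi).
\end{equation}
By \eqref{expdrift}, the process
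\begin{equation}\label{super}
\exp t_0\Big(E(Z_k)+\sum_{j<k}\big(D(Z_j)/8-2d\theta s\big)\Big)
\end{equation}
is a supermartingale. Let $\cB$ be the union of the balls of radius $M_0\sqrt\e$ around the points $(x,0)$ with $x$ critical. We fix $M_0$ so large that $D/16\ge2d\theta s$ outside $\cB$ and that Lemma~\ref{hypo}(ii) holds. Let $\cB_i$ be the ball around $z_i$, let $\cB^\bullet=\bigcup_i\cB_i$, and let $\tau=\inf\{k\ge0:Z_k\in\cB^\bullet\}$.

\begin{lem}\label{trap}
Let $A$ be a component of $\{f<\sigma\}$, with $\sigma$ fixed. Suppose that $y_0\in A$ and $(\sigma-E(Z_0))/\e\to\infty$. Then for each fixed $M$, with high probability, $y_k\in A$ and $E(Z_k)<\sigma-M\e$ for all $k\le2N$.
\end{lem}
\begin{proof}
We may take $M$ large. Then $\{E<\sigma-M\e\}$ meets only those balls of $\cB$ whose critical value is below $\sigma$. On this set, therefore, $Pe^{t_0E}\le e^{t_0E}+Cre^{t_0(\sigma-c)}$. By optional stopping, the probability of leaving the set by time $2N$ is at most
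\[
e^{t_0(E(Z_0)-\sigma+M\e)}+CNre^{-ct_0}=o(1).
\]
Inside the set, \eqref{y} gives $f(y)<\sigma-M\e$ and $|y'-y|\le C\e+q|\xi|$. The probability that $q|\xi_k|>\e^{3/4}$ for some $k\le2N$ is at most $Cr^{-3}e^{-c/\sqrt r}=o(1)$. Otherwise $|y_{k+1}-y_k|^2=o(\e)$, so $f<\sigma$ on every segment $[y_k,y_{k+1}]$ by $L$-smoothness.
\end{proof}

\subsection{Leaving a saddle}

Let $x^\circ$ be a critical point that is not a minimum. Choose orthonormal coordinates with $x^\circ=0$ in which the Hessian is diagonal and its first entry $-\kappa$ is the smallest. Let $\lambda>1>b\ge0$ be the roots of $X^2-(1+\alpha+s\kappa)X+\alpha$. Since $(\lambda-1)(1-b)=s\kappa$ and $(\lambda-1)(\lambda-1+a)=s\kappa\lambda$,
\begin{equation}\label{lam}
\lambda-1\sim\frac{2s\kappa}{a+\sqrt{a^2+4s\kappa}}\asymp\nu,\qquad1-b\asymp\lambda-b\asymp\frac s\nu .
\end{equation}
The unstable coordinate is $w(z)=x^{(1)}-b(x-hv)^{(1)}$. For the linearized recursion it satisfies $w'=\lambda w+s\xi^{(1)}$. Put
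\[
U=\frac\lambda{\lambda-b}\Big(w(Z_0)+s\sum_{j\ge0}\lambda^{-j-1}\xi_j^{(1)}\Big),\qquad\varsigma=\frac s{\sqrt{\lambda^2-1}} .
\]
Then $U$ is Gaussian with variance $\asymp\nu$. Also $\PP_z(U>0)=\Phi(w(z)/\varsigma)$, where $\Phi$ is the standard normal distribution function.

\begin{lem}\label{linear}
Let $|Z_0|\le M\sqrt\e$ with $M$ fixed. Let $\ell_k$ solve the linearized recursion with the same initial data and noise.

(i) $\ell_k$ is Gaussian, with $\EE|\ell_k|^2\le C\e\lambda^{2k}$ and covariance at most $C\nu\lambda^{2k}$.

(ii) In $L^2$, $\ell_k^{(1)}=\lambda^kU+O(\sqrt\e)$. If $x^\circ$ has index one, the other coordinates are $O(\sqrt\e\lambda^{(1-c)k})$ in $L^2$.

(iii) Let $\e^{1/4}\le\varrho\le1$, and let $T$ be the least integer with $\sqrt\e\lambda^T\ge\varrho$. With probability at least $1-C\sqrt\varrho$, we have $|x_k-\ell_k|\le\sqrt{\varrho\e}\,\lambda^k$ for all $k\le T$.
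\end{lem}
The proof is in Appendix~\ref{A3}. The threshold $s^{3/4}$ enters through the next lemma.

\begin{lem}\label{exit}
Suppose that $a/\e^3\to\infty$ and $|Z_0|\le M\sqrt\e$. Suppose also that $a\ge\e$ or $|w(Z_0)|\ge(1-b)\sqrt\e/M$. Take $\varrho=(\e^2/\nu)^{1/4}$. Then $T=o(N)$, and $(f(x^\circ)-E(Z_T))/\e\to\infty$ in probability. If $x^\circ$ is separating, then with high probability $y_T$ lies in the valley on the side $\operatorname{sign}(U)e_1$.
\end{lem}
\begin{proof}
We have $\nu/\e^2\to\infty$, so $\varrho\to0$. Also $1/\nu\ll T\le C\nu^{-1}\log(1/\e)=o(N)$. Under either hypothesis, $|U|/\sqrt\e$ is bounded away from $0$ and $\infty$ in probability.

For each $k\in[T-1/\nu,T]$, Lemma~\ref{linear} gives $x_k=O(\varrho)$ and $x_k^{(1)}=\lambda^kU+o(\varrho)$ in probability, uniformly in $k$. Fix $\eta>0$. By Markov's inequality, with probability at least $1-\eta$, half of these $k$ satisfy $|\nabla f(x_k)|\ge c_\eta\varrho$. Then
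\[
\sum_{k<T}D(Z_k)\ge c_\eta' r\varrho^2/\nu\asymp c_\eta'\sqrt\nu .
\]
Both $\e$ and $T\theta s\le C\nu\log(1/\e)$ are $o(\sqrt\nu)$. The claim on $E(Z_T)$ now follows from \eqref{super}.

At a separating saddle, $x_T=\lambda^TUe_1+o(\varrho)$ in probability, so $x_T$ lies in the stated valley. Since $Lp^2\le\theta$, we have $f(x+tpv)\le(1-t)f(x)+tE(z)$ for $0\le t\le1$. Hence the whole segment $[x_T,y_T]$ lies in that valley.
\end{proof}

\subsection{Local equilibrium}

For weak friction we use a discrete form of hypocoercivity, proved in Appendix~\ref{A4}.

\begin{lem}\label{hypo}
Let $a\le\e$, $m=\lceil1/h\rceil$ and $\gamma'=e^{16LV\circ R}\gamma$. Write $\|\cdot\|_2$ for the norm of $L^2(\gamma')$.

(i) For $g\in\mathcal X$, the function $P^mg$ is locally Lipschitz, and
\[
ch|\nabla P^mg|^2\le P^m|g|^2-|P^mg|^2\ \text{ a.e.},\qquad\|P^mg\|_2^2+ch\|\nabla P^mg\|_2^2\le(1+Ch)\|g\|_2^2 .
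\]

(ii) For bounded Lipschitz $g$, $\|g\|_2^2\le C\e\|\nabla g\|_2^2+C\|g1_{\cB^\bullet}\|_2^2$.

(iii) $\|\PP_\cdot(\tau>k)\|_2\le Ce^{-cak}$. For a strongly convex objective and $|g|\le1$, also $\inf_t\|P^kg-t\|_2\le Ce^{-cak}$.

(iv) There is $k_0=o(N)$ such that $|P^{k_0}g|\le o(1)+e^{C/\e}\|g\|_2$ on $\{V\le B+1\}$, for all $|g|\le2$.
\end{lem}

Define $\chi_i(z)=\PP_z(\tau\le N/2,\ Z_\tau\in\cB_i)$, $\mu_i=P^N(z_i,\cdot)$ and $\Pi_0g=\sum_i\mu_i(g)\chi_i$.

\begin{prop}\label{equil}
We have $\sum_i\chi_i=1-o(1)$ on $\{V\le B+1\}$. For fixed $M$, $\chi_i=1-o(1)$ within distance $M\sqrt\e$ of $z_i$. The law $\mu_i$ converges weakly to $\delta_{z_i}$. Finally, $\max_{N\le k\le2N}\|P^k-\Pi_0\|\to0$.
\end{prop}
\begin{proof}
\emph{Step 1: reaching a minimum.} For $a\le\e$, the first claim follows from Lemma~\ref{hypo}(iii) and (iv), because $aN\gg1/\e$.

Let $a\ge\e$, and let $\tau'$ be the entrance time of $\cB$. Apply the maximal inequality to \eqref{super}, restarted at each time $j\le N\le\e^{-3}$. With high probability,
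\[
E(Z_k)+cr\sum_{j\le l<k}\Gamma(Z_l)\le E(Z_j)+C\e\log(1/\e)\qquad\text{for all }j\le k\le\tau'\wedge N .
\]
In particular $E$ stays bounded. Outside $\cB$ we then have $\Gamma\ge c(\e+\operatorname{dist}(E,\text{critical values}))$. Cover the range of $E$ dyadically by $O(\log(1/\e))$ intervals $I$ on which $\Gamma\ge c(\e+|I|)$. Taking $j$ and $k$ to be the first and last visits to $I$ shows that at most $C\log(1/\e)/r$ steps are spent there. Hence $\tau'\le C\log^2(1/\e)/r=o(N)$.

If the ball reached does not belong to a minimum, Lemmas~\ref{exit} and~\ref{trap} apply. After $o(N)$ further steps, the chain avoids all balls of that level or higher up to time $N$. There are finitely many levels, so repeating the argument proves the first claim. The second follows from Lemma~\ref{trap} with $\sigma$ slightly above $f_i$.

\emph{Step 2: forgetting the initial point.} We show that, for fixed $M$,
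\begin{equation}\label{forget}
\|P^k(z,\cdot)-\mu_i\|_{TV}\to0\quad\text{uniformly for }|z-z_i|\le M\sqrt\e,\ N/2\le k\le2N .
\end{equation}
By Lemma~\ref{trap}, \eqref{y} and $p^2\le2\theta/K$, with high probability $x_k$ stays in any fixed neighborhood of $x_i^\bullet$. So we may modify $f$ elsewhere to make it strongly convex, and translate so that $z_i=0$ and $f(0)=0$.

Now \eqref{drift} gives $PE\le(1-cr)E+Cr\e$. Hence $\EE[|x_k|^2+\theta|v_k|^2]\le C\e$ for all $k$. In fact $\EE|Z_k|^2\le C\e$. For $a\le\e$ this holds because $\theta\asymp1$. For $a\ge\e$ it follows from $v_k=\alpha^kv_0-h\sum_{j<k}\alpha^{k-1-j}(\nabla f(x_j)-\xi_j)$ and $h\le2a$. This proves the third claim.

By this tightness and the Markov property, \eqref{forget} reduces to the following. For any fixed $M'$ and $\eta>0$, there is $k\le N/2$ such that the laws $P^k(z,\cdot)$, $|z|\le M'\sqrt\e$, are eventually within $\eta$ of one another. For $a\le\e$ this is Lemma~\ref{hypo}(iii) and (iv).

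For $a\ge\e$, take $k=\lceil t/r\rceil$ with $t$ large and fixed. Consider the linearized chain $Z'=\mathsf AZ+\text{noise}$. By Lemma~\ref{rev} it has an invariant law $\mathcal N(0,\Sigma)$ with $\Sigma\asymp\e I$. By \eqref{drift} for $V$ with $\xi=0$, the matrix $\mathsf A^k$ is $O(e^{-ct})$. So its law at time $k$, which is $\mathcal N(\mathsf A^kz,\Sigma-\mathsf A^k\Sigma(\mathsf A^k)^\top)$, lies within $Ce^{-ct}$ of $\mathcal N(0,\Sigma)$. The relative entropy of the linearized path with respect to the true path is
\[
\frac12\sum_{j<k}\EE|\nabla f(\ell_j)-\nabla^2f(0)\ell_j|^2\le Ck\e^2\to0,
\]
where $\ell_j$ denotes the linearized positions. Pinsker's inequality completes the proof of \eqref{forget}.

\emph{Step 3: the operator norm.} Split $|g|\le W$ into a part bounded by $1$ and a part bounded by $W_0$. For the first part, use Steps 1 and 2 and the strong Markov property on $\{V\le B+1\}$, and use $1=o(W)$ elsewhere. For the second part, Lemma~\ref{weight} gives $P^kW_0=o(W)$ and $\mu_i(W_0)=o(1)$.
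\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

\paragraph{Reduction to dimension $n$.} By Proposition~\ref{equil}, $\|P^{2N}-P^N\|\to0$. So on the circle $|\zeta-1|=1/2$,
\[
(\zeta-P^N)^{-1}=\frac{P^N}{\zeta-1}+\frac{I-P^N}\zeta+o(1).
\]
The Riesz projection $\Pi$ for this circle commutes with $P$ and equals $P^N+o(1)=\Pi_0+o(1)$. Consequently
\begin{equation}\label{fast}
\|P^k(I-\Pi)\|=O(e^{-k/N})\ \text{for all }k,\qquad\|P^k(I-\Pi)\|=o(e^{-k/N})\ \text{for }k\ge N .
\end{equation}
By Lemma~\ref{weight}, $Q^N$ likewise has a Riesz projection $\tilde\Pi=\Pi_0+o(1)$. Let $\cS$ and $\tilde\cS$ be the two ranges. Every $u$ in either space satisfies $u=\Pi_0u+o(\|u\|)$. Evaluating at the $z_i$ gives
\begin{equation}\label{rep}
\Big|u-\sum_iu(z_i)\chi_i\Big|\le o(1)\max_i|u(z_i)|\,W .
\end{equation}
Let $g_j$ be the indicator of a small fixed ball around $z_j$. Then $\Pi g_j(z_i)$ and $\tilde\Pi g_j(z_i)$ are $\delta_{ij}+o(1)$. Thus evaluation at the $z_i$ identifies each space with $\mathbb C^n$, with uniformly equivalent norms.

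By \eqref{path}, $\langle\tilde\Pi\phi,g\rangle=\langle\phi,\Pi g\rangle$. If $\phi\in\tilde\cS$ annihilates $\cS$, then $\phi=0$ a.e., and so $\phi=0$ by \eqref{rep}. Hence the pairing is nondegenerate, and $Q|_{\tilde\cS}$ is the transpose of $P|_\cS$.

The chain is Feller, satisfies the drift condition of Lemma~\ref{weight}, and has a positive two-step density. So it has a unique invariant law $\mu$, and $\mu(W)\le2$. Since $\mu\Pi=\mu$, a positive multiple of $\mu$ has the form
\[
\bar\mu=(\phi_*\circ R)\,\gamma,\qquad\phi_*\in\tilde\cS\text{ real},\quad Q\phi_*=\phi_*,\quad\max_i|\phi_*(z_i)|=1 .
\]

Let $\cS_0=\cS\cap\ker\mu$. \emph{Define} $e^{-\Lambda}$ to be the spectral radius of $P$ on $\cS_0$. Every eigenvalue $\zeta$ of $P$ on $\cS$ has $|\zeta|\le1$, and we claim that
\begin{equation}\label{sector}
|1-\zeta|=o(1/N),\qquad|1-\zeta|\le C(1-|\zeta|).
\end{equation}
Indeed $\zeta^k=1+o(1)$ for $N\le k\le2N$, hence for all $k\le N$. This gives the first bound. If the second failed, then $\zeta^k\to e^{\pm\mathrm i}$ along a subsequence, with $k=\lfloor1/|\arg\zeta|\rfloor$. By \eqref{rep}, the matrix of $P^k$ on $\cS$ is $(P^k\chi_j(z_i))_{ij}+o(1)$, uniformly in $k$. A limit of these matrices would be substochastic with eigenvalue $e^{\pm\mathrm i}$. This contradicts the Perron--Frobenius theorem, by which its eigenvalues of modulus one are roots of unity.

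\paragraph{The upper bound.} Suppose $\Lambda>0$ and let $k_1=\lceil1/\Lambda\rceil$. On $\cS_0$, the operator $P^{k_1}$ has bounded norm and spectral radius $e^{-\Lambda k_1}\ge e^{-2}$. Its Schur form, of size $n-1$, gives $\|P^{jk_1}|_{\cS_0}\|\le C(1+j)^{n-2}e^{-\Lambda jk_1}$. With \eqref{fast} and $\|P^k\|\le2$ we obtain
\begin{equation}\label{conv}
\|P^k-\mu\|\le C\varphi(k),\qquad\varphi(k):=(1+\Lambda k)^{n-2}e^{-\Lambda k}.
\end{equation}
For $\Lambda=0$ this bound is trivial. Sections~\ref{s:rate} and~\ref{s:high} show that $\Lambda>0$.

Let $\tau_B$ be the entrance time of $\{V\le B\}$. By \eqref{expdrift}, $e^{V(Z_k)+rk}$ stopped at $\tau_B$ is a supermartingale. Since $\Lambda\le r$, we have $\varphi(k-j)\le e^{rj}\varphi(k)$ for $j\le k$. For $|g|\le1+f$ it follows that
\[
|P^kg(z)-\mu(g)|\le C\EE_z[\varphi(k-\tau_B);\tau_B\le k]+C\EE_z[e^{V(Z_k)};\tau_B>k]\le Ce^{V(z)}\varphi(k).
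\]
This gives the second term of \eqref{main}. For the first term we need the following fact, whose proof does not use the final gap.

\begin{prop}\label{wells}
We have $\phi_*(z_i)\ge c$ for every $i$.
\end{prop}
It is proved in Section~\ref{s:pencil} for $a/\e^3\to\infty$ and in Section~\ref{s:balance} for $a=O(\e^3)$. By \eqref{rep}, $\phi_*\circ R=\phi_*(z_i)+o(1)$ within distance $M\sqrt\e$ of $z_i$. Laplace's method, with \eqref{WH} for the tails, now gives $\mu(f)=(d/2+o(1))\e$. This proves (a).

\paragraph{The lower bounds.} The $\Pi g_j$ form a uniformly well-conditioned basis of $\cS$. Hence
\[
\max_{i,j}|P^k\Pi g_j(z_i)-\mu(g_j)|\ge ce^{-\Lambda k}.
\]
For $k\ge N$ we may drop $\Pi$, by \eqref{fast}. For $k<N$ we use that the distance to $\mu$ is nonincreasing.

Suppose $x_1^\bullet$ is the only global minimum. Take an eigenfunction $u\in\cS_0$ whose eigenvalue has modulus $e^{-\Lambda}$, with $\max_j|u(z_j)|=|u(z_i)|=1$. Since $\mu(u)=0$, Laplace's method gives $u(z_1)=o(1)$. By \eqref{rep} and Proposition~\ref{equil}, uniformly in $k$,
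\[
e^{-\Lambda k}\le\sum_{j\ne1}P^k\chi_j(z_i)+o(1),\qquad P^{k+N}f(z_i)=\sum_jf_jP^k\chi_j(z_i)+o(1).
\]
This proves the second claim of (b) for times at least $N$. For earlier times it follows from Lemma~\ref{trap}, because $i\ne1$. \qed

\section{Estimate of the Exponential Decay Constant}\label{s:rate}

For $\bu\in\mathbb C^n$, let $\phi_\bu\in\tilde\cS$ take the values $u_i$ at the $z_i$. We write $i\in A$ for $x_i^\bullet\in A$, and put $\mathsf Z=(2\pi\e)^d(2/(1+\alpha))^{d/2}$. Fix a smooth nondecreasing function $\Theta$ with $\Theta=0$ on $(-\infty,-1]$ and $\Theta(t)+\Theta(-t)=1$.

\subsection{The flux through a gate}

\begin{lem}\label{flux}
Let $A$ be a valley of level $\sigma$. There is a function $0\le\psi_A\le1$, equal to $1$ near the $z_i$ with $i\in A$ and to $0$ near the others, such that the following holds for bounded $\bu$.

(i) $\langle\phi_\bu,\psi_A\rangle/\mathsf Z=\sum_{i\in A}\mathsf m_iu_i+o(e^{-\min_Af/\e})$. The same holds for $A=\mathbb R^d$ and $\psi_A=1$.

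(ii) $\int|(I-P)\psi_A|\,W\circ R\,d\gamma\le C\mathsf Z\nu e^{-\sigma/\e}$.

(iii) Suppose $a/\e^3\to\infty$, and $\bu$ has a constant value $u_{A'}$ on each valley $A'$ of level $\sigma$. Let $A(x^\circ)$ be the valley on the other side of the gate $x^\circ$. Then
\[
\langle\phi_\bu,(I-P)\psi_A\rangle/\mathsf Z=\sum_{x^\circ\text{ gate of }A}\mathsf c(x^\circ)(u_A-u_{A(x^\circ)})+o(\nu e^{-\sigma/\e}).
\]
\end{lem}
\begin{proof}
\emph{Construction.} At each gate use the coordinates of Lemma~\ref{linear}, with $e_1$ pointing into $A$. Take $\rho_0$ small. Within distance $3\rho_0$ of the gate we have $f(y)\ge\sigma+c|y|^2-C(y^{(1)})^2$, and a point of $\{f\le\sigma\}$ lies in $\bar A$ exactly when $y^{(1)}\ge0$.

Outside the $\rho_0$-balls around the gates, $\bar A$ is at positive distance from the rest of $\{f\le\sigma\}$ and from all other minima. Take a fixed smooth function with compact support and values in $[0,1]$ that equals $1$ near the former set and $0$ near the latter. Glue it to $\Theta(y^{(1)}/\sqrt\e)$ by fixed cutoffs, equal to $1$ on the $2\rho_0$-balls and supported in the $3\rho_0$-balls. Call the result $\Psi$, and set $\psi_A(z)=\Psi(x+pv)$.

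Let $\Delta$ and $\delta$ be the distances from $y$ to the gates and to $\operatorname{supp}\nabla\Psi$. On $\operatorname{supp}\nabla\Psi$ we have $f\ge\sigma+c\Delta^2-C\e$. Since $|\nabla f(y)|\le L\Delta$ and $f$ is $L$-smooth, it follows that $f(y)\ge\sigma+c\Delta^2-C\e-C\delta^2$ everywhere. On $\operatorname{supp}\Psi$, moreover, $f-\min_Af$ dominates the squared distance to the lowest points of $A$. The constants here do not depend on $K$. Taylor's formula gives
\[
\cH\ge f(y)-4(p+h)^2|\nabla f(y)|^2+|v|^2/8 .
\]
Recall that $p^2\le2/K$. For $K$ large we get
\begin{equation}\label{Hlow}
\cH\ge\sigma+c(\Delta^2+|v|^2)-C\e-C\delta^2 .
\end{equation}
Likewise, on $\operatorname{supp}\psi_A$, the function $\cH-\min_Af$ dominates the squared distance to the lowest $z_i$ with $i\in A$. Part (i) follows from \eqref{rep} and Laplace's method.

\emph{Proof of (ii).} By \eqref{y}, $|\EE(y'-y)|\le C\nu\sqrt\Gamma$ and $|y'-y|\le C\nu(\sqrt\Gamma+|\xi|)$. Expand $\Psi$ to second order. The linear term vanishes unless $\delta=0$, and the remainder vanishes unless $|y'-y|\ge\delta$. By Cauchy--Schwarz and $\nu\le\e$,
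\[
|(I-P)\psi_A|\le C\nu(1+\Gamma/\e)\,\PP(|y'-y|\ge\delta)^{1/2}\le C\nu(1+\Gamma/\e)\,e^{\Gamma/8-c\delta^2/\e^2}.
\]
Combine this with \eqref{WH}, \eqref{Hlow} and $\Gamma\le C(\Delta^2+|v|^2)$. We obtain
\begin{equation}\label{dom}
|(I-P)\psi_A|\,(W\circ R)\,e^{-\cH/\e}\le C\nu e^{-\sigma/\e}e^{-c(\Delta^2+|v|^2)/\e},
\end{equation}
and (ii) follows by integration.

\emph{Proof of (iii).} The argument for \eqref{dom}, without the factor $W\circ R$, also applies to the quadratic Taylor polynomial of $f$ at a gate, with $\psi=\Theta(y^{(1)}/\sqrt\e)$. So in both models we may restrict to distance $M\sqrt\e$ from the gate and let $M\to\infty$ at the end. In that region the two versions of $\cH$ differ by $o(\e)$. The two versions of $y'$ differ by $O(q\e)$, so those of $(I-P)\psi$ differ by $o(\nu)$.

The slab $|w(Rz)|<(1-b)\sqrt\e/M'$ occupies an arbitrarily small fraction of the region if $M'$ is large. Outside it, Lemmas~\ref{exit} and~\ref{trap} determine the valley in which the chain started at $Rz$ lies at time $N$. With Proposition~\ref{equil} and \eqref{rep}, this gives
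\[
\phi_\bu(Rz)=u_{A(x^\circ)}+(u_A-u_{A(x^\circ)})\,\Phi(w(Rz)/\varsigma)+o(1).
\]
In the quadratic model $\int(I-P)\psi\,d\gamma=0$, because the integrand is odd. Appendix~\ref{B} shows that, in the same model,
\begin{equation}\label{J}
\int\Phi(w(Rz)/\varsigma)\,(I-P)\psi\,d\gamma=(1+o(1))\,\mathsf Z\,\mathsf c(x^\circ).
\end{equation}
Summing over the gates proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{T2} for $1-\alpha\gg s^{3/4}$}\label{s:pencil}

Let $\Lambda_0=\nu e^{-H_f/\e}$, and let $\sigma_A$ denote the level of $A$. For $t\in\mathbb C$, let $F(t)$ be the $n\times n$ matrix whose rows are the linear forms
\[
\bu\mapsto\frac{\langle\phi_\bu,1\rangle}{\mathsf Z},\qquad
\bu\mapsto\frac{\langle\phi_\bu,(I-P-t\Lambda_0)\psi_A\rangle}{\mathsf Z\nu e^{-\sigma_A/\e}}\quad(A\in\mathcal A).
\]
Let $\mathsf L$ be the graph Laplacian in the definition of $\Lambda^*$. Let $F^*(t)$ have the rows
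\[
\bu\mapsto\sum_i\mathsf m_iu_i,\qquad
\bu\mapsto\frac{\sum_{i\in A}\big((\mathsf L\bu)_i-t\Lambda_0\mathsf m_iu_i\big)}{\nu e^{-\sigma_A/\e}}\quad(A\in\mathcal A).
\]

\emph{Step 1: the zeros of the determinants.} The zeros of $\det F^*$ are the nonzero eigenvalues of $\operatorname{diag}(\mathsf m)^{-1}\mathsf L$, divided by $\Lambda_0$. We claim that $\det F(t)=0$ exactly when $1-t\Lambda_0$ is an eigenvalue of $P$ on $\cS_0$. By duality, it suffices to show that $1$ and the $\psi_A$ separate the points of $\tilde\cS$.

By Lemma~\ref{flux}(i), the corresponding normalized forms converge to sums of $u_i/\sqrt{\det\nabla^2f(x_i^\bullet)}$ over the lowest points of $\mathbb R^d$ or of $A$. Suppose all these sums vanish. Whenever the sum vanishes for a cluster and for its non-root valleys, it vanishes for the root. Descending from the top cluster to the single minima gives $\bu=0$. So the forms are independent for small $\e$.

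\emph{Step 2: the determinants have the same limit.} All coefficients are bounded, by Lemma~\ref{flux} and because depths in $\mathcal A$ are at most $H_f$. Pass to a subsequence along which they converge. Let $\mathcal V_\sigma$ be the space of vectors that are constant on each component of $\{f<\sigma\}$ and are annihilated by the common limit of the first rows. These spaces decrease with $\sigma$. Just after $\sigma$, the dimension drops by the number of $A\in\mathcal A$ of level $\sigma$.

On $\mathcal V_\sigma$, the limiting rows of level $\sigma$ of $F$ and $F^*$ agree, by Lemma~\ref{flux}. Here we use that lower saddles do not contribute to $\sum_{i\in A}(\mathsf L\bu)_i$, and higher ones contribute $o(\nu e^{-\sigma/\e})$.

On $\mathcal V_{\sigma'}$ with $\sigma'>\sigma$, these rows vanish. The flux terms vanish because $\bu$ is constant on the cluster. The term in $t$ survives only if $A$ has depth $H_f$. In that case the cluster contains all global minima, so the constant is zero.

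Thus the two limits are block triangular with the same diagonal blocks, and they have the same determinant $\mathsf p(t)$. At $t=0$ each block consists of Laplacians of connected graphs with the root removed. Hence $\mathsf p(0)\ne0$.

\emph{Step 3: conclusion.} Testing with the centered indicator of a valley $A\in\mathcal A$ of depth $H_f$ gives $\Lambda^*\le C\Lambda_0$. By Hurwitz's theorem, the zeros of $\mathsf p$ are positive and the smallest is $t_1=\lim\Lambda^*/\Lambda_0$. By the same theorem, $P|_{\cS_0}$ has an eigenvalue $1-(t_1+o(1))\Lambda_0$. Moreover, every eigenvalue within $O(\Lambda_0)$ of $1$ has the form $1-(t+o(1))\Lambda_0$ with $t\ge t_1$. By \eqref{sector}, an eigenvalue of maximal modulus is among these.

Therefore $\Lambda\sim\Lambda^*\asymp\Lambda_0$. This proves (b), and it proves (a) in this regime because $a/\e\gg h$. Under the hypotheses of \eqref{EK}, only the diagonal entry of $A$ depends on $t$. It vanishes at $t=\lim\mathsf c(x^\circ)/(\mathsf m_i\Lambda_0)$, where $x_i^\bullet=x^\bullet$. This is \eqref{EK}.

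Finally, $(\phi_*(z_i))_i$ is annihilated by the $n-1$ rows of $F(0)$ indexed by $\mathcal A$. Their limits are independent and annihilate the constants. Hence $\phi_*(z_i)\to1$ for all $i$, which proves Proposition~\ref{wells} in this regime. \qed

\section{On Momentum Close to One}\label{s:high}

In this section $a=O(\e^3)$, so $h=O(\e^2)$, $\nu=h$ and $r=a$. A trajectory that crosses a gate may now keep enough energy to return, and Lemma~\ref{exit} is no longer available.

\subsection{The invariant law}\label{s:balance}

Suppose Proposition~\ref{wells} fails. By positivity of $\bar\mu$ and \eqref{rep}, $\phi_*(z_i)\ge-o(1)$. So along a subsequence the indices split into nonempty sets $I$ and $J$, with $\phi_*(z_i)\ge c$ on $I$ and $\phi_*(z_i)\to0$ on $J$.

Let $\mathcal C_I=\bigcup_{i\in I}(\cB_i\cup R\cB_i)$, and define $\mathcal C_J$ likewise. Let $\mathcal F_{IJ}$ be the event that the chain visits $\mathcal C_I$ and later $\mathcal C_J$ during $[0,2N]$. Put $X=\PP_\gamma(\mathcal F_{IJ})+\PP_\gamma(\mathcal F_{JI})$. By Lemma~\ref{hypo}(iii), \eqref{WH} and Cauchy--Schwarz, the event $\{\tau>N/2\}$ is negligible under both $\PP_\gamma$ and $\PP_{\bar\mu}$.

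\emph{Step 1: $X$ is not negligible.} Start from $g=P^N\sum_{i\in I}g_i$ and sum the second inequality of Lemma~\ref{hypo}(i) over $\lceil1/(am)\rceil\asymp\e/h$ blocks. We find $u=P^{jm}g$ with $jm\le N$ and $\|\nabla u\|_2^2\le C/\e$. On $\cK_0$ we have $u=\sum_{i\in I}\chi_i+o(1)$.

Let $\mathcal U=\cK_0\cap\{1/3<u<2/3\}$. Apply the $L^1$ Poincar\'e inequality on $\cK_0$ to $u$ truncated at $1/3$ and $2/3$. It gives $c\e^d\le e^{C/\e}|\mathcal U|^{1/2}$. Under $\PP_\gamma$ the law of $Z_k$ is $((Q^k1)\circ R)\gamma$, so $\PP_\gamma(Z_N\in\mathcal U)\ge e^{-C/\e}$ by Lemma~\ref{weight}.

Up to a negligible event, $\mathcal C_I$ or $\mathcal C_J$ has been visited before time $N$. From $\mathcal U$, each of them is visited within $N$ further steps with probability at least $1/4$. Hence $X\ge e^{-C/\e}$.

\emph{Step 2: reversal.} By Lemma~\ref{weight} and the maximal inequality,
\[
\PP_\gamma\big(\max_{k\le2N}V(Z_k)>B'\big)\le Ce^{-t_0(B'-B)}\qquad\text{for every }B'.
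\]
On paths that stay in a fixed bounded set, $\sum_{k\le2N}|\omega(Z_k)|\le ChaN\to0$. So \eqref{path} gives $\PP_\gamma(\mathcal F_{JI})\le2\PP_\gamma(\mathcal F_{IJ})$, up to a negligible term.

\emph{Step 3: change of initial law.} Split $\mathcal F_{IJ}$ according to the last time $k$ at which the chain is in $\mathcal C_I$ with a visit to $\mathcal C_J$ still to come. Each piece depends only on $Z_k,\dots,Z_{2N}$. Near $z_i$, the density of $Z_k$ with respect to $\gamma$ is $1+o(1)$ under $\PP_\gamma$ and $\phi_*(z_i)+o(1)$ under $\PP_{\bar\mu}$. Arguing in the same way for $\mathcal F_{JI}$, we get
\[
\PP_\gamma(\mathcal F_{IJ})\le C\PP_{\bar\mu}(\mathcal F_{IJ}),\qquad\PP_{\bar\mu}(\mathcal F_{JI})=o(X).
\]

\emph{Step 4: transitions alternate.} Consider the windows $[lN,(l+2)N]$. Call a window \emph{forward} if $\mathcal F_{IJ}$ occurs in it. Call it \emph{marked} if $\mathcal F_{JI}$ occurs in it, or if one of its four quarters contains no visit to $\mathcal C_I\cup\mathcal C_J$.

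Suppose the windows $l$ and $l'\ge l+2$ are forward. Then at some time $k\in[lN,(l'+2)N)$ the chain is in $\mathcal C_J$ and its next visit is to $\mathcal C_I$. The window $\lfloor k/N\rfloor$ is marked, whether or not that visit comes within $N$ steps. So disjoint groups of four successive forward windows yield distinct marked windows, by using the first and third of each group. Taking expected frequencies under stationarity gives
\[
\PP_{\bar\mu}(\mathcal F_{IJ})\le4\PP_{\bar\mu}(\mathcal F_{JI})+16\PP_{\bar\mu}(\tau>N/2).
\]

Steps 2--4 give $X\le o(X)$ plus a negligible term. This contradicts Step 1. \qed

\subsection{The lower bound on the rate}

Let $u\in\cS_0$ satisfy $Pu=\zeta u$, with $|\zeta|=e^{-\Lambda}$ and $\max_i|u(z_i)|=1$. Put $\mathcal D=\Lambda\int|u|^2d\bar\mu$. By invariance,
\begin{equation}\label{var}
\int\big(P^k|u|^2-|P^ku|^2\big)\,d\bar\mu\le2k\mathcal D .
\end{equation}
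By Proposition~\ref{wells} and \eqref{rep}, $\bar\mu\asymp\gamma\asymp\gamma'$ on $\cK$. So Lemma~\ref{hypo}(i) gives
\[
\mathcal G:=\int_\cK|\nabla u|^2d\gamma\le C\mathcal D/s .
\]
Let $\cH_0=f+|v|^2/2$. On bounded sets, $\cH$, $\cH\circ R$ and $E$ all equal $\cH_0+O(\e)$, because $p\le h/(K\e)$ and $1-\theta\le a/(K\e)$.

\emph{Step 1: crossing a gate.} Consider a gate of level $\sigma$ between valleys $A_+$ and $A_-$, with $e_1$ pointing into $A_+$. Pick $z$ uniformly in the ball of radius $c_0\sqrt\e$ around $(0,\sqrt\e\,e_1)$, with $c_0$ small. Then $w(z)\asymp h\sqrt\e\asymp-w(Rz)$. Fix a small $\varrho>0$ and take $T$ from Lemma~\ref{linear}. Run independent chains $Z^+$ from $z$ and $Z^-$ from $Rz$. Put $Y_k=Z_k^+$ and $Y_{-k}=RZ_k^-$ for $0\le k\le T$, and let $\mathbb Q$ be the law of $Y$.

For these chains $\EE U\asymp\pm\sqrt\e$. By Lemma~\ref{linear}(i), $|\ell_k-\EE\ell_k|\le\sqrt{\varrho\e}\lambda^k$ for all $k\le T$, except with probability $CTe^{-c\varrho\e/h}=o(1)$. Apply the rest of that lemma, and the maximal inequality for \eqref{super} with $T\theta s=o(\e)$. We obtain $c_1>0$ and an event $G$ with $\mathbb Q(G)\ge1/2$ on which the path stays in $\cK$ and
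\begin{gather*}
Y_k\in\mathcal T_k:=\{c\sqrt\e\lambda^{|k|}\le|x|+\sqrt\e\le C\sqrt\e\lambda^{|k|}\}\qquad(|k|\le T),\\
Y_{\pm T}\in\Omega_\pm:=\{x\in A_\pm,\ f(x)\le\sigma-c_1,\ \cH_0\le\sigma+C\e\}.
\end{gather*}
By \eqref{path} and $haT\to0$, we have $\mathbb Q\le C\e^{-d}e^{\sigma/\e}\PP_{\bar\mu}$ on $G$. Also, on $G$,
\[
u(Y_T)-u(Y_{-T})=\sum_{k=-T}^{T-1}1_{\mathcal T_k}(Y_k)\big(u(Y_{k+1})-\zeta u(Y_k)\big)+(\zeta-1)\sum_{k=-T}^{T-1}u(Y_k).
\]
Under $\PP_{\bar\mu}$ the terms of the first sum are orthogonal. Each point lies in at most $C/h$ of the sets $\mathcal T_k$. So by \eqref{var} the first sum has second moment at most $C\mathcal D/h$. By \eqref{sector}, the last term has second moment at most $CT^2\Lambda\mathcal D$. This is also $O(\mathcal D/h)$, since $\Lambda\le a$ and $T^2a\le C\e^{-1}\log^2(1/\e)$. Therefore
\begin{equation}\label{cross}
\EE_{\mathbb Q}\big[|u(Y_T)-u(Y_{-T})|^2;G\big]\le C\e^{-d}e^{\sigma/\e}\mathcal D/h .
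\end{equation}

\emph{Step 2: descending into a valley.} Take the same $c_1$ for all gates. Fix $c_2<c_1/2$, smaller than every gap between distinct critical values. For a valley $A$ of level $\sigma$, the set $O_A=\{x\in A,\ \cH_0<\sigma-c_2\}$ is a fixed connected smooth domain. Let $\bar u_A$ be the Lebesgue mean of $u$ over it. By the Poincar\'e inequality,
\begin{equation}\label{OA}
\int_{O_A}|u-\bar u_A|^2dz\le Ce^{(\sigma-c_2)/\e}\mathcal G .
\end{equation}
For $0\le t\le1/2$, the map $(x,v)\mapsto(x,(1-t)v)$ sends $\Omega_\pm$ into $\{\cH_0\le\sigma+C\e-c_1t\}$. At $t=1/2$ the image lies in $O_{A_\pm}$. By Minkowski's inequality and \eqref{OA},
\[
\int_{\Omega_\pm}|u-\bar u_{A_\pm}|^2dz\le C\Big(\int_0^{1/2}e^{(\sigma-c_1t)/(2\e)}dt\Big)^2\mathcal G+Ce^{(\sigma-c_2)/\e}\mathcal G\le C\e^2e^{\sigma/\e}\mathcal G .
\]
Under $\mathbb Q$, the densities of $Y_{\pm T}$ are at most $C\alpha^{-dT}\e^{-d}\le C\e^{-d}$. Combining this with \eqref{cross} and $1/h\le C\e^2/s$ gives
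\[
|\bar u_{A_+}-\bar u_{A_-}|^2\le C\e^{2-d}e^{\sigma/\e}\mathcal D/s .
\]

\emph{Step 3: conclusion.} Let $\bar u_i$ be the mean of $u$ over $\cB_i$, and let $x_1^\bullet$ be a global minimum. For $i\ne1$, the minima $x_i^\bullet$ and $x_1^\bullet$ lie in one cluster of level $\sigma_{i1}\le f_i+H_f$. Step 2 and \eqref{OA} give
\[
\gamma(\cB_i)|\bar u_i-\bar u_1|^2\le C\e^2e^{H_f/\e}\mathcal D/s .
\]
Apply Lemma~\ref{hypo}(ii) to $u-\bar u_1$ times a cutoff that is supported in $\cK$ and equals $1$ on $\{\cH\le B/4-1\}$. By \eqref{WH}, the remaining region contributes $O(e^{-(B/4-1)/\e})$. This is $o(\int|u|^2d\bar\mu)$, because $|u|\ge1/2$ on some $\cB_i$. Using $\mu(u)=0$ and the Poincar\'e inequality on each $\cB_i$, we get
\[
\int|u|^2d\bar\mu\le C\e\mathcal G+C\sum_i\gamma(\cB_i)|\bar u_i-\bar u_1|^2\le C\frac{\e^2}s\,e^{H_f/\e}\Lambda\int|u|^2d\bar\mu .
\]
Since $s/\e^2=2a/\e$, this is the lower bound in Theorem~\ref{T2}(a). \qed

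\subsection{The upper bound on the rate}

Let $A\in\mathcal A$ have depth $H_f$, level $\sigma$ and lowest point $x_i^\bullet$. The root of its cluster contains a global minimum $x_j^\bullet$. Let $0\le\psi\le1$ equal $1$ on $\cB_i$ and $0$ on $\cB_j$, so that $\mu(\psi)\le1-c$. By \eqref{conv}, $\psi-P^k\psi\ge c/2$ on $\cB_i$ for $k=\lceil C/\Lambda\rceil$. By invariance, $\int|\psi-P^k\psi|\,d\bar\mu\le k\int|(I-P)\psi|\,d\bar\mu$. Hence
\begin{equation}\label{test}
\Lambda\le C\e^{-d}e^{f_i/\e}\int|(I-P)\psi|\,W\circ R\,d\gamma .
\end{equation}
With $\psi=\psi_A$, Lemma~\ref{flux}(ii) gives $\Lambda\le Che^{-H_f/\e}$.

Next take $\psi=1_{\{x\in A\}}\Theta((\sigma-\cH)/\e-2)$. For a small constant $c_3$, the event $|\xi|>c_3\e/h$ has probability at most $Ce^{-c\e/a}$. This is $a$ times a negligible quantity, so we discard the event.

On its complement, $|z'-z|\le Cc_3\e$ and $|x'-x|=O(h)$ whenever $z$ or $z'$ lies in $\operatorname{supp}\psi$. On that support $f(x)\le\sigma-\e+O(s)$. So only the shell $\{x\in A,\ \sigma-4\e\le\cH\le\sigma-\e/2\}$ contributes, and from there $x'\in A$. On the shell,
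\begin{align*}
\cH(z')-\cH(z)&=\tfrac14(v+v')\cdot\big(ah\nabla f+(1+\alpha)(h\xi-av)\big)+\e\omega(z')\\
&=\tfrac14(1+\alpha)^2h\,v\cdot\xi+O\big(a|v|^2+s+s|\xi|^2\big).
\end{align*}
The truncated $\xi$ is symmetric, so Taylor's formula bounds the contribution to $|(I-P)\psi|$ by $C(a/\e)(|v|^2+\e)$. For fixed $x$, the shell is a ball or annulus in $v$, centered within $O(h)$ of $0$, on which the squared radius varies by $O(\e)$. So the integral of $|v|^2+\e$ over the shell is $O(\e)$. By \eqref{test}, $\Lambda\le Ca\e^{-d}e^{-H_f/\e}$. This completes the proof of Theorem~\ref{T2}. \qed

\section{Conclusion}\label{s:concl}

SGD with momentum converges linearly at all times. Its final gap and the exponent of its rate both depend on the hyperparameters through $s/(1-\alpha)$ alone. At a fixed value of this ratio, momentum has no leading-order effect while $1-\alpha\gg\sqrt s$, and it slows convergence beyond that point.

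Some questions are not settled here. For $1-\alpha\lesssim s^{3/4}$ we have not identified the constant in the rate. In that range and for $d\ge2$, our two bounds can differ by a factor of up to $\e^{1-d}$. The reversal identity uses isotropic Gaussian noise, so mini-batch noise needs a different argument. Nesterov momentum adds a friction term involving the Hessian and is not covered.

\appendix
\section{Technical Details for Section~\ref{s:lin}}

\subsection{Proof of Lemma~\ref{lyap}}\label{A1}

The condition $\theta\ge\theta_*$ says that $K\e(1-\theta)\le\theta a$. For $\e\le1/(48L)$ it gives
\[
p^2\le\frac{2\e(1-\theta)^2}a\le\frac{2\theta}K,\qquad s\le q=2\e(1-\theta)+2\e a\theta\le\frac{\theta a}{12L}.
\]
Write $g=\nabla f(x)$. By $L$-smoothness,
\[
E_\theta(z')-E_\theta(z)\le(h+p)g\cdot v'-pg\cdot v+\frac\theta2(|v'|^2-|v|^2)+Lq|v'|^2 .
\]
Insert \eqref{step}, and bound the last term by $3Lq(|v|^2+s|g|^2+s|\xi|^2)$. The coefficients are as follows:
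\begin{align*}
g\cdot v:&\quad\alpha h(1-\theta)-ap=0,&|g|^2:&\quad-q+\theta s/2+3Lqs\le-q/4,\\
|v|^2:&\quad-\theta(1-\alpha^2)/2+3Lq\le-\theta a/4,&|\xi|^2:&\quad\theta s/2+3Lqs\le\theta s .
\end{align*}
The coefficient of $\xi$ is $\mathsf b=(q-\theta s)g+\theta\alpha hv$, and $|\mathsf b|^2\le2q^2|g|^2+2\theta^2s|v|^2\le4\e D_\theta$. This proves \eqref{drift}.

For $t\le1/(32\e)$ we have $2t\theta s\le1/8$. A Gaussian integral gives
\[
\EE e^{t\mathsf b\cdot\xi+t\theta s|\xi|^2}\le e^{2dt\theta s+t^2|\mathsf b|^2}\le e^{2dt\theta s+tD_\theta/8},
\]
which proves \eqref{expdrift}. \qed

\subsection{Proof of Lemma~\ref{weight}}\label{A2}

Let $\bar Q=e^{|\omega|}P$ and $\delta_0=e^{-t_0/3}$. By \eqref{expdrift}, $\bar QW_0\le e^{t_0(2ds-D_V/16)}W_0$. On $\{V>B-1\}$ the factor is at most $e^{-t_0r}\le1-r$. Elsewhere it is at most $1+Ct_0r$, and $W_0\le e^{-t_0}$. Thus
\[
PW_0\le\bar QW_0\le(1-r)W_0+r\delta_0 .
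\]
Let $W_1=e^{\e^{1/3}V}$, so that $1\le W_1\le1+o(1)W$. On $\{V\le B+1\}$ we have $|\omega|\le ChD_V\le\e^{1/3}D_V/8$. Elsewhere, $(e^{|\omega|}-1)W_1\le Cae^{CV}\le r\delta_0W_0/2$. Thus
\[
\bar QW_1\le(1+C\e^{1/3}s)W_1+r\delta_0W_0 .
\]
Since $N(\e^{1/3}s+r\delta_0)\to0$, adding the two inequalities gives $\bar Q^k(W_0+W_1)\le2(W_0+W_1)$ for $k\le2N$. Inserting this bound into each inequality and summing gives
\[
\bar Q^k1\le\bar Q^kW_1\le1+o(1)W,\qquad\bar Q^kW_0\le(e^{-rk}+o(1))W\qquad(k\le2N).
\]
Finally, $|e^{-t}-1|\le e^{|t|}-1$ implies $|Q^kg-P^kg|\le(\bar Q^k-P^k)|g|$. For $g=1$ the right side is $o(1)W$. For $|g|\le W$ it is at most $\bar Q^kW-1$, which is $o(1)W$ when $N\le k\le2N$. \qed

\subsection{Proof of Lemma~\ref{linear}}\label{A3}

For a Hessian eigenvalue $\eta\in[-\kappa,L]$, let $G_k$ solve $G_{k+1}=(1+\alpha-s\eta)G_k-\alpha G_{k-1}$ with $G_{-1}=0$ and $G_0=1$. For $\alpha>0$,
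\[
G_k=\alpha^{k/2}\,\mathsf U_k\Big(\frac{1+\alpha-s\eta}{2\sqrt\alpha}\Big),
\]
where $\mathsf U_k$ is the Chebyshev polynomial of the second kind. We have $|\mathsf U_k(t)|\le\mathsf U_k(t')$ whenever $t'\ge\max\{1,|t|\}$. So $|G_k|$ is at most its value for $\eta=-\kappa$, also when $\alpha=0$. This gives
\[
s|G_k|\le\frac{s\lambda^{k+1}}{\lambda-b}\le C\nu\lambda^k .
\]
For $\eta>0$ compare with $-\kappa/2$ instead. By \eqref{lam}, this replaces $\lambda$ by $\lambda^{1-c}$.

Regard $G_k$ as a diagonal matrix. Then
\[
\ell_k=x_0+\alpha hG_{k-1}v_0+s\sum_{j<k}G_{k-1-j}\big(\xi_j-\nabla^2f(0)x_0\big).
\]
Since $\nu\le h$ and $\nu\le\e$, this proves (i) and the second claim of (ii).

For the first coordinate put $w_k=\ell_k^{(1)}-b\ell_{k-1}^{(1)}$ and $\tilde w_k=\ell_k^{(1)}-\lambda\ell_{k-1}^{(1)}$. Then
\[
(\lambda-b)\ell_k^{(1)}=\lambda w_k-b\tilde w_k,\qquad\tilde w_{k+1}=b\tilde w_k+s\xi_k^{(1)},\qquad\tilde w_0=O(h\sqrt\e).
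\]
By \eqref{lam}, $\tilde w_k/(\lambda-b)=O(\sqrt\e)$ in $L^2$. Also $\lambda w_k/(\lambda-b)-\lambda^kU$ is centered with variance $O(\nu)$. This proves (ii).

For (iii), we use $|\nabla f(x)-\nabla^2f(0)x|\le C|x|^2$. The quantities $\delta_k=\lambda^{-k}|x_k-\ell_k|$ satisfy
\[
\delta_k\le S+C\nu\sum_{j<k}\lambda^j\delta_j^2\quad(k\le T),\qquad S:=C\nu\sum_{j<T}\lambda^{-j}|\ell_j|^2 .
\]
By (i), $\EE S\le C\varrho\sqrt\e$. So $S\le\frac12\sqrt{\varrho\e}$ with probability at least $1-C\sqrt\varrho$. If $\delta_j\le\sqrt{\varrho\e}$ for $j<k$, then the second term is at most $C\varrho^2\sqrt\e$. For small $\varrho$, induction gives the claim. For other $\varrho$ it is trivial after enlarging $C$. \qed

\subsection{Proof of Lemma~\ref{hypo}}\label{A4}

(i) Let $\tilde z=z+(\delta x,\delta v)$. For $-1\le k\le m$ put $\eta_k=(\delta x+kh\,\delta v)\vartheta(kh)$, where $\vartheta$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. The shift $x_k\mapsto x_k+\eta_k$ takes paths from $z$ to paths from $\tilde z$, and it does not change $Z_m$. Hence $P^mg(\tilde z)=\EE_z[g(Z_m)\mathcal L]$, where
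\begin{gather*}
\mathcal L=\exp\Big(-\sum_{k<m}\big(\xi_k\cdot\mathsf d_k+\tfrac12|\mathsf d_k|^2\big)\Big),\\
\mathsf d_k=\frac{\eta_{k+1}-2\eta_k+\eta_{k-1}+a(\eta_k-\eta_{k-1})}s+\nabla f(x_k+\eta_k)-\nabla f(x_k).
\end{gather*}
Since $a\le h$, we have $|\mathsf d_k|\le C|\tilde z-z|$. So $\EE\mathcal L=1$ and $\EE\mathcal L^2\le e^{Cm|\tilde z-z|^2}$. By Cauchy--Schwarz,
\[
|P^mg(\tilde z)-P^mg(z)|^2\le\big(e^{Cm|\tilde z-z|^2}-1\big)\big(P^m|g|^2-|P^mg|^2\big)(z).
\]
The last factor is locally bounded, by \eqref{expdrift} with $t=2t_0$. This proves the pointwise bound. By \eqref{expdrift} with $t=16L$ and by \eqref{path}, $\gamma'P\le e^{Cs}\gamma'$. Integration gives the second bound.

(ii) Write $\gamma'=e^{-\cH'/\e}dz$. Since $h\le2\e$, we have $\nabla\cH'=(\nabla f,v)+O(\e\sqrt\Gamma)$. For a vector field $Y$, expand $\int|\e\nabla g-gY|^2d\gamma'\ge0$ and integrate by parts:
\[
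\e\|\nabla g\|_2^2\ge\int|g|^2\Big(\frac{Y\cdot\nabla\cH'-|Y|^2}\e-\operatorname{div}Y\Big)d\gamma' .
\]
Choose a smooth positive definite matrix field $S(x)$, equal to $I$ outside a compact set, with $\operatorname{tr}(S\nabla^2f)<-d$ at every critical point that is not a minimum. Take $Y=c_0(S\nabla f,v)$ with $c_0$ small. Then $Y\cdot\nabla\cH'-|Y|^2\ge c\Gamma$. Also $\operatorname{div}Y$ is bounded, and it is at most $-c$ near those critical points. For $M_0$ large, the bracket is therefore at least $c-C1_{\cB^\bullet}$.

(iii) Let $u_0=1$ and $u_{j+1}=1_{(\cB^\bullet)^c}P^mu_j$, so that $\PP_z(\tau\ge jm)\le u_j(z)$. Parts (i) and (ii), with $h\le2\e$, give
\[
(1+ch/\e)\|u_{j+1}\|_2^2\le(1+Ch)\|u_j\|_2^2 .
\]
Since $h/\e\asymp am$, the first claim follows. With a single minimum, (ii) and the Poincar\'e inequality on $\cB^\bullet$ give $\inf_t\|g-t\|_2^2\le C\e\|\nabla g\|_2^2$. So $\inf_t\|P^{jm}g-t\|_2^2$ satisfies the same recursion.

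(iv) Let $\rho_k$ be the density of $Z_k$ given $Z_0=z$. Then $\rho_2\le h^{-3d}$ and $\rho_{k+1}=\alpha^{-d}\check P\rho_k$, where $\check P$ is the Markov kernel of the inverse of the random map \eqref{step}. Read backwards, \eqref{sgdm} is the same recursion with parameters $s/\alpha$ and $1/\alpha$. So the proof of the pointwise bound in (i) applies to $\check P$. Also $\int\check Pg\,dz=\alpha^d\int g\,dz$.

Put $\mathsf y_j=\int(\check P^{jm}\rho_2)^2dz$. Nash's inequality on $\mathbb R^{2d}$ states that $(\int g^2)^{1+1/d}\le C(\int|\nabla g|^2)(\int|g|)^{2/d}$. It gives
\[
\mathsf y_{j+1}+ch\,\mathsf y_{j+1}^{1+1/d}\le\mathsf y_j .
\]
So $\mathsf y_j$ falls from $2t$ to $t$ in at most $C(1+h^{-1}t^{-1/d})$ blocks. Summing over dyadic $t$, we get $\mathsf y_j\le\e^{-d}$ for $j=\lceil C(\log(1/h)+\e/h)\rceil$.

Let $k_0=2+jm$. Then $ak_0\le C+C(h/\e)\log(1/h)\le C\log(1/\e)$. Hence $k_0=o(N)$ and $\int\rho_{k_0}^2dz\le\e^{-C}$. If $V(z)\le B+1$, then $\PP_z(V(Z_{k_0})>B+2)=o(1)$ by Lemma~\ref{weight}. On $\{V\le B+2\}$, apply Cauchy--Schwarz and $dz\le e^{C/\e}d\gamma'$. \qed

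\section{Technical Details for Section~\ref{s:rate}}\label{B}

We prove \eqref{J}. In the quadratic model the coordinates decouple. A stable coordinate with eigenvalue $\eta$ contributes the factor $(1+o(1))\,2\pi\e\sqrt{2/((1+\alpha)\eta)}$. So we may take $d=1$ and $f=-\kappa x^2/2$.

Put $x_-=x-hv$, so that $dx\,dv=dw\,dx_-/h$. From $\lambda b=\alpha$ and $\lambda+b=1+\alpha+s\kappa$,
\[
\frac\cH\e=\frac{(1-b^2)(ax_--\lambda w)^2}{2s^2}-\frac{w^2}{2\varsigma^2},\qquad w\circ R=(1-b^2)x_--bw .
\]
The function $\Phi(w/\varsigma)$ is $P$-invariant and $\omega=0$. By Lemma~\ref{rev}, the measure $\mu_0=\Phi((w\circ R)/\varsigma)\,\gamma$ is invariant.

Under $\gamma$ and given $w$, the variable $w\circ R$ is Gaussian with mean $(\lambda-b)w/a$ and variance $s^2(1-b^2)/a^2$. We also have $a^2+(1-b^2)(\lambda^2-1)=(\lambda-b)^2$. Hence the density of $w$ under $\mu_0$ is
\[
\rho(w)=\frac{\sqrt{2\pi}\,h}{a\sqrt{1-b^2}}\,e^{w^2/(2\varsigma^2)}\Phi(w/\varsigma),\qquad
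\rho(w)\sim\frac{h\varsigma}{a\sqrt{1-b^2}\,|w|}\quad(w\to-\infty).
\]

On the line $x=-p'v$ we have $\cH=v^2\big(\frac{1+\alpha}4-\frac\kappa2p'(p'+h)\big)$, which is concave in $p'$. It is positive on the line $\{y=0\}$ because $p^2\le2/K$. It is positive on $\{w=0\}$ by the formula above. So it is positive on the double cone $\{yw\le0\}$, away from the origin. It follows that $\psi-1_{\{w>-t\}}\in L^1(\mu_0)$ for every $t>0$. By invariance, the integral in \eqref{J} equals
\[
\int(I-P)1_{\{w>-t\}}\,d\mu_0=\int\rho(w)\Big(1_{\{w>-t\}}-\Phi\Big(\frac{\lambda w+t}s\Big)\Big)dw .
\]

Let $t\to\infty$ with the hyperparameters fixed. Replacing $\Phi((\lambda w+t)/s)$ by $1_{\{\lambda w>-t\}}$ causes an error that tends to zero. On $w<0$ this holds because $\rho$ is bounded there and vanishes at $-\infty$. On $w>0$ the error integrand is $O(e^{-(w^2+t^2)/(2s^2)})$. What remains is
\[
\lim_{t\to\infty}\int_{-t}^{-t/\lambda}\rho(w)\,dw=\frac{h\varsigma\log\lambda}{a\sqrt{1-b^2}}=\frac{2\e\log\lambda}{\sqrt{\kappa(2+2\alpha+s\kappa)}},
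\]
where we used $(1-b^2)(\lambda^2-1)=s\kappa(2+2\alpha+s\kappa)$. By \eqref{lam}, this equals $(1+o(1))\mathsf Z\,\mathsf c(x^\circ)$. \qed

\end{document}
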